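# Efficient Inference for Online Decision-Making with Many Covariates: Symmetry in Place of Stability

Claude

*Autonomous unpublished manuscript*

## Abstract

After a contextual bandit experiment, one wants to know which covariates matter. We show that when covariates are numerous, this can be decided at full precision without a stable policy, known propensities or sparsity. We study a $K$-armed linear model with Gaussian errors and spherically distributed contexts in dimension $d$. The policy may be any rotation-invariant rule that keeps all arms in use, and the estimator is a debiased mixed-model fit that ignores the policy. For horizon $T$, for $\log T\lesssim d\lesssim T$ and for every fixed bounded coefficient matrix, the standardized error vector is approximated by a standard normal vector independent of all actions and rewards. The approximation involves only a scale factor $1+O(\sqrt{\log T/d})$ and a remainder of norm $O(\sqrt{\log T})$ confined to $K$ directions. For nondegenerate coefficients the variance is the smallest attainable by an asymptotically unbiased equivariant estimator. For Gaussian contexts it equals the variance in a randomized trial with the same arm sizes. By contrast, the nominal 5% least squares test after $\varepsilon$-greedy sampling can have size above 12%, however large $T/d$ is.

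## 1 Introduction

Online services and adaptive clinical studies record many features of each person and use them to choose an action. When the study ends, the investigator needs to know which features were useful (Tewari and Murphy, 2017). This is harder than in a randomized trial. Each action depends on earlier rewards, so the design is correlated with the noise.

Chen, Lu and Song (2021) treated the problem for the two-armed $\varepsilon$-greedy policy in fixed dimension. They proved asymptotic normality of the online ordinary least squares (OLS) estimator, proposed Wald tests for selecting variables, and asked for an extension to upper confidence bound (UCB) methods and Thompson sampling.

Work on this question has taken three main routes.

- One route verifies that the design is *stable*, that is, asymptotically deterministic (Lai and Wei, 1982). This has been done for particular algorithms (Khamaru and Zhang, 2024; Praharaj and Khamaru, 2025). Shen et al. (2026) weaken the condition to stability in the direction of interest.
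- A second route reweights the observations by known action probabilities (Hadad et al., 2021; Zhang et al., 2021; Guo and Xu, 2025).
- A third route debiases online (Deshpande et al., 2018; Khamaru et al., 2021). It allows unknown policies but generally gives longer intervals.

In growing dimension, Duan et al. (2024) assume sparsity, and Lin et al. (2023) obtain a normal limit when one coordinate is adaptive and $T\gg d^2\log^2T$. To our knowledge, no existing result gives efficient coordinatewise inference for dense coefficients when $d$ is proportional to $T$. Nor does any give it for a general class of unknown, unstable policies.

We make three contributions.

First, we construct one estimator that is approximately normal after every rotation-invariant policy that keeps all arms in use. Greedy, $\varepsilon$-greedy, linear UCB and linear Thompson sampling rules are all rotation-invariant. The result is frequentist and nonasymptotic. It is uniform over weak signals and tied arms, and it allows $d>T$.

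Second, we prove that its variance is optimal and that adaptive collection does not increase it.

Third, we prove that least squares lacks this validity, even under the policy of Chen et al.

Several ingredients are borrowed. For independent data, the estimator is a version of the mixed-model association statistic (Svishcheva et al., 2012) and of debiased ridge regression (Bellec and Zhang, 2023). Rotational symmetry is used to obtain normal coordinates by El Karoui et al. (2013) and Zhao et al. (2022). Dicker and Erdogdu (2016) use it to pass between fixed and random coefficients. Woodroofe (1989) used the insensitivity of posteriors to sequential design to study coverage averaged over a prior.

The closest bandit result is that of Singhvi, Zou and Bhattacharjee (2026). In a Gaussian bandit with a known prior and $T\asymp d$, they show that posterior variances and overlaps have policy-independent limits. Their subject is Bayes regret, and they note that no uniform frequentist conclusion follows automatically. Here there is no prior, the hyperparameters must be learned from the adaptive data, and the conclusion concerns individual fixed coefficients.

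Section 2 describes the model and the policies. Section 3 gives the estimator, its distribution and its efficiency. Section 4 allows an unknown covariance, Section 5 treats least squares, and Section 6 discusses regret and limitations. All proofs are in the supplement.

## 2 Problem Setting and Decision Policy

At times $t=1,\dots,T$, with $T\ge2$, we observe i.i.d. contexts $z_t\in\mathbb R^d$, choose $a_t\in\{0,\dots,K-1\}$, and receive
$$y_t=\mu_{a_t}+z_t^\top\beta_{a_t}+\sigma e_t. \tag{2.1}$$
Here $e_t\sim N(0,1)$ is independent of $z_t$, $a_t$ and the past. The intercepts $\mu$, the noise level $\sigma$ and the $d\times K$ matrix $B=(\beta_0,\dots,\beta_{K-1})$ are fixed and unknown.

Let $\mathcal F_t$ be generated by the contexts, actions and rewards up to time $t$. A policy specifies the probabilities $\pi_t(i\mid z_t,\mathcal F_{t-1})$, which do not involve the unknown parameters. The analyst need not know them.

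For example, the policy of Chen et al. has $K=2$ and tosses a fair coin for $T_0$ rounds. It then chooses action 1 with probability
$$(1-\varepsilon_t)\,I\{\hat\mu_{1,t-1}+z_t^\top\hat\beta_{1,t-1}\ge\hat\mu_{0,t-1}+z_t^\top\hat\beta_{0,t-1}\}+\varepsilon_t/2, \tag{2.2}$$
where the estimates are computed by OLS within each arm.

A policy is **rotation-invariant** if its probabilities are unchanged when one orthogonal matrix is applied to the current context and to all past contexts. This holds for (2.2), and for linear UCB and Thompson sampling with a spherical penalty or prior on the slopes. Any other algorithm becomes rotation-invariant if it is run on $Oz_t$, with $O$ drawn once from Haar measure. Indeed, integrating out $O$ gives invariant, parameter-free probabilities.

Let $\mathcal I$ be the $\sigma$-field of events unchanged by such rotations. All actions, rewards and inner products $z_s^\top z_t$ are $\mathcal I$-measurable. A statistic with $d$ rows is **equivariant** if rotating the contexts by $O$ multiplies it by $O$.

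Fix a constant $L\ge2$. Round $t$ is **balanced** if $\mathbb P(a_t=i\mid\mathcal F_{t-1})\ge1/L$ for every $i$. Define
$$\mathcal B=\{\text{at least }T/L\text{ rounds are balanced}\}.$$
The probability in this definition averages over the new context, so deterministic policies can be balanced. For suitable $L$, the event $\mathcal B$ is certain under a fixed exploration rate, under clipping, or after a randomized warm-up of proportional length. Section 6.1 shows that low regret can also imply it.

Throughout, $c$ and $C$ are positive constants that depend only on $K$ and $L$. The symbol $\|\cdot\|$ denotes the Euclidean or operator norm, and $\Pi_B$ is the orthogonal projection onto the column space of $B$. We write
$$\delta=\sqrt{\log T/d}.$$

## 3 Inference Under Rotation-Invariant Policies

### 3.1 Parameter Inference

We use three assumptions.

**A1.** The law of $z_t$ is rotation-invariant with identity covariance. Its first coordinate has density at most $L$ and satisfies $\mathbb E\exp(z_{t1}^2/L^2)\le2$.

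**A2.** We have $|\mu_i|\le L$, $1/L\le\sigma\le L$ and $\|B\|\le L\sigma$. Also $C_0\log T\le d\le LT$, where $C_0=C_0(K,L)$ is a sufficiently large constant.

**A3.** The policy is rotation-invariant.

Assumption A1 covers standard normal contexts and the uniform law on the sphere of radius $\sqrt d$. Assumption A2 imposes neither sparsity nor a lower bound on the signal or on the differences between arms. Under A1 and A3, $\mathcal B\in\mathcal I$.

We identify a $d\times K$ matrix with the $Kd$-vector of its stacked columns. A $K\times K$ matrix $A$ acts on such vectors as $A\otimes I_d$. For a $Kd\times Kd$ matrix $Y$ with $d\times d$ blocks $Y_{ik}$, let $\tau(Y)$ be the $K\times K$ matrix with entries $\operatorname{tr}(Y_{ik})/d$.

Let $x_t\in\mathbb R^{Kd}$ have $z_t/\sqrt T$ in block $a_t$ and zeros elsewhere, and let $X$ have rows $x_t^\top$. With $b=\sqrt T B$ and $r=(y_t-\mu_{a_t})_{t\le T}$, the model reads $r=Xb+\sigma e$.

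We fit it *as if* the design were fixed and $b$ were drawn from $N(0,\sigma^2A\otimes I_d)$. For $\theta=(\mu,\sigma,A)$, the working log-likelihood is
$$\ell(\theta)=-T\log\sigma-\tfrac12\log\det\Gamma-\frac{r^\top\Gamma^{-1}r}{2\sigma^2},\qquad \Gamma=I_T+XAX^\top .$$
Put
$$\Theta_j=\{\theta:\ |\mu_i|\le L,\ 1/L\le\sigma\le L,\ 0\preceq A\preceq jL^2(T/d)I\}.$$
Let $\hat\theta=(\hat\mu,\hat\sigma,\hat A)$ maximize $\ell$ over $\Theta_2$, with ties broken lexicographically. Define
$$\rho=X^\top\Gamma^{-1}r,\qquad M=X^\top\Gamma^{-1}X,\qquad J=\tau(M),$$
$$\hat b(\theta)=J^{-1}\rho,\qquad \Omega(\theta)=J^{-1}-A .$$
The estimator and its variance matrix are
$$\hat B=\hat b(\hat\theta)/\sqrt T,\qquad \hat\Omega=\Omega(\hat\theta). \tag{3.1}$$
If $J$ is singular, set $\hat B=0$ and $\hat\Omega=I$. The computation uses neither the policy nor the order of the observations. The estimator $\hat B$ is equivariant, while $\hat\sigma$ and $\hat\Omega$ are $\mathcal I$-measurable.

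The idea is as follows. Under the working model, the posterior is unaffected by the policy. Under A1 and A3, a fixed $B$ behaves like a uniformly rotated copy of itself. In high dimension, that copy resembles a draw from the working model with
$$A=\frac{T\,B^\top B}{d\sigma^2}. \tag{3.2}$$
Ridge regression with this particular penalty should therefore be insensitive to adaptive sampling. We show that it is, and that maximum likelihood finds the penalty accurately enough.

We say that a statement holds *with high probability on $\mathcal B$* if the probability that $\mathcal B$ occurs and the statement fails is at most $C/T$.

**Proposition 3.1 (Tail bound for the estimation error).** *Under A1–A3, with high probability on $\mathcal B$, we have $cI\preceq\hat\Omega\preceq CI$ and*
$$\Big\|\frac Td(\hat B-B)^\top(\hat B-B)-\hat\sigma^2\hat\Omega\Big\|\le C\delta,\qquad \sqrt T\,\|\Pi_B(\hat B-B)\|\le C\sqrt{\log T}.$$

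Thus the length of the error can be read from the data, and almost none of the error lies along the true coefficients. Symmetry determines the rest of its distribution.

For a nonzero contrast $u\in\mathbb R^K$, define the vector of standardized errors
$$\mathbf t=\frac{\sqrt T\,(\hat B-B)u}{\hat\sigma\,(u^\top\hat\Omega u)^{1/2}}\in\mathbb R^d .$$
For two arms, $u=(-1,1)^\top$ gives the coefficients $\beta_1-\beta_0$ of the optimal decision rule.

**Theorem 3.1 (Normality after any rotation-invariant policy).** *Assume A1–A3, and let $u$ be fixed or $\mathcal I$-measurable. On an enlarged probability space there is $\xi\sim N(0,I_d)$, independent of $\mathcal I$, such that with high probability on $\mathcal B$,*
$$\mathbf t=\lambda\xi+f,\qquad |\lambda-1|\le C\delta,\qquad f=\Pi_Bf,\qquad \|f\|\le C\sqrt{\log T}.$$

**Corollary 3.1 (Tests and confidence intervals).** *For every fixed unit vector $v\in\mathbb R^d$ and every $\mathcal E\in\mathcal I$ with $\mathcal E\subset\mathcal B$,*
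$$\sup_x\big|\mathbb P(v^\top\mathbf t\le x,\ \mathcal E)-\Phi(x)\mathbb P(\mathcal E)\big|\le C\delta+C\|\Pi_Bv\|\sqrt{\log T}. \tag{3.3}$$

The resulting 95% interval for the $j$th entry of $Bu$ is
$$(\hat Bu)_j\pm1.96\,\hat\sigma\,(u^\top\hat\Omega u/T)^{1/2}.$$
Let $v_j$ be the $j$th coordinate vector. Since $\sum_j\|\Pi_Bv_j\|^2\le K$, the corollary has the following consequences.

- If covariate $j$ affects no arm, then $\Pi_Bv_j=0$. The error in (3.3) is at most $C\delta$, whatever the other coefficients are.
- The error averaged over all $d$ coordinates is at most $C\delta$.
- For any $\eta>0$, at most $K\eta^{-2}\log T$ coordinates have error above $C(\delta+\eta)$.

Because $\xi$ is independent of $\mathcal I$, the analyst may choose which arms to compare after seeing all actions and rewards.

### 3.2 Efficiency

Let $n_i$ be the number of times arm $i$ was used. Let $\Omega^\circ$ be the matrix $\Omega$ computed at (3.2), using the observed actions but an independent copy of the contexts. It is the variance matrix of a nonadaptive trial with the same arm sizes.

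**Theorem 3.2 (Optimality, and no loss from adaptivity).** *Assume A1–A3.*

*(i) Suppose $B^\top B\succeq\{\sigma^2d/(LT)\}I$. Let $\tilde B$ be any equivariant estimator, fix a unit vector $u$, and put $F=\sqrt T(\tilde B-B)u$. With high probability on $\mathcal B$,*
$$\|F\|\ge(1-C\delta)\,\hat\sigma\,(d\,u^\top\hat\Omega u)^{1/2}-C\|\Pi_BF\| .$$

*(ii) Suppose $z_t\sim N(0,I_d)$. With high probability on $\mathcal B$,*
$$|\hat\sigma-\sigma|+\|\hat\Omega-\Omega^\circ\|\le C\delta,\qquad \|\Omega^\circ-\operatorname{diag}(T/n_i)\|\le C\sqrt{d/T}.$$

By symmetry, the conditional mean of $F$ given $\Pi_BF$ and $\|F\|$ is $\Pi_BF$. So $\Pi_BF$ is the bias of an equivariant estimator. Part (i) says that if this bias is $o_P(\sqrt d)$, the mean squared error per coordinate is asymptotically at least that of $\hat B$.

Part (ii) says that the policy affects this bound only through the arm sizes. When $\log T\ll d\ll T$, each standard error for arm $i$ is asymptotically the classical $\sigma/\sqrt{n_i}$.

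## 4 Extension to Unknown Covariance

Now suppose the centered contexts have an unknown positive definite covariance $\Sigma$. Assume that $\Sigma^{-1/2}z_t$ and $\Sigma^{1/2}B$ satisfy A1 and A2.

Put $\hat\Sigma=T^{-1}\sum_tz_tz_t^\top$. Apply (3.1) to the contexts $\hat\Sigma^{-1/2}z_t$, and multiply the slope estimate by $\hat\Sigma^{-1/2}$. Denote the results by $\check B$, $\check\sigma$ and $\check\Omega$.

**Theorem 4.1 (Tests with estimated covariance).** *Suppose the policy is unchanged by every invertible linear transformation of the contexts, as (2.2) is. Fix $u\ne0$ and $v\neq0$ with $v^\top B=0$, and put*
$$Z=\frac{\sqrt T\,v^\top\check Bu}{\check\sigma\,(u^\top\check\Omega u\cdot v^\top\hat\Sigma^{-1}v)^{1/2}} .$$
*Then*
$$\sup_x|\mathbb P(Z\le x,\ \mathcal B)-\Phi(x)\mathbb P(\mathcal B)|\le C\{\delta+(d/T)^{1/4}\}.$$

The bound does not depend on the condition number of $\Sigma$. The test that a covariate is useless therefore needs no knowledge of $\Sigma$ when $\log T\ll d\ll T$.

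## 5 Comparison with the Online OLS Estimator

Zhang et al. (2020) showed that least squares can be non-normal when arms are tied. One might hope that many covariates would average this effect away. They do not.

**Theorem 5.1 (Failure of the OLS Wald test).** *Let $K=2$, $z_t\sim N(0,I_d)$, $\mu=0$ and $B=0$. Use policy (2.2) with $\varepsilon_t\to\varepsilon_\infty<1$ and $T_0=\lceil t_0T\rceil$, where $t_0\in(0,1)$ is fixed. Put*
$$\gamma=(1-\varepsilon_\infty)\sqrt{2/\pi},\qquad c_*=\frac{4\gamma\sqrt{1-\gamma^2}}{3(2-\gamma^2)}\,(1-t_0^{3/2}).$$
*Suppose $d\to\infty$ and $d/T\to0$. For every $j$ and $x>0$, the OLS Wald statistic $Z_j$ for the hypothesis $\beta_{1j}=\beta_{0j}$ satisfies*
$$\liminf\mathbb P(|Z_j|>x)\ge2\Phi\{-(1-c_*^2)x\}.$$
*The Wald statistics for both intercepts tend to $-\infty$ in probability.*

Take $\varepsilon_\infty=0$, as Chen et al. recommend, and $t_0=0.01$. Then $c_*^2>0.22$, and the limiting size of the nominal 5% test exceeds 12% for every covariate. On the same data, the test of Corollary 3.1 has limiting size 5% whenever $\log T=o(d)$.

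## 6 Discussions

### 6.1 Regret and Balance

The estimator is computed after the experiment, so it adds no regret. Moreover, a policy with low regret is balanced whenever each arm is clearly best for some people.

To see this, suppose each arm beats all the others by at least $g>0$ on a set of contexts of probability at least $2/L$. Every unbalanced round then has conditional expected regret at least $g/L$. If $\mathcal B$ fails, at least $T/2$ rounds are unbalanced. Writing $R_T$ for the expected regret, we get
$$\mathbb P(\mathcal B^c)\le\frac{2LR_T}{gT}.$$
In this case our results cover every rotation-invariant policy with $R_T=o(T)$, with no forced exploration.

### 6.2 Conclusions and Future Work

In this model, symmetry and dimension can replace stability. Adaptive sampling then costs no precision for inference on slopes, provided the ridge penalty is fitted to the signal and the estimate is debiased.

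The results have definite limits. We obtain no normal limit for the intercepts, or for a direction with a substantial component in the column space of $B$. For such a direction, Theorem 3.1 gives only the error bound $O_P(\sqrt{\log T/T})$. We also require a correct linear model, Gaussian errors of common variance, spherical or elliptical contexts, and the event $\mathcal B$. It remains open whether the conclusions extend to other error and context distributions, or to an unknown $\Sigma$ when $d\asymp T$.

---

# Supplementary Material

Section S1 proves the main results, using four lemmas from Section S2.

**Notation.** Unless stated otherwise, $\theta=(\mu,\sigma,A)$ consists of the true $\mu$, the true $\sigma$ and the matrix (3.2). Thus $\theta\in\Theta_1$. A prime marks a quantity evaluated at another value $\theta'$. A subscript $s$ marks a quantity computed from the first $s$ rounds, with the scaling $T^{-1/2}$ unchanged.

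For $Kd$-vectors $p$ and $q$, let $[p,q]$ be the $K\times K$ matrix of block inner products $p_i^\top q_k$. For $K\times K$ matrices $A_1,A_2$,
$$[A_1p,A_2q]=A_1[p,q]A_2^\top,\qquad \tau(A_1YA_2)=A_1\tau(Y)A_2 .$$
The map $\tau$ preserves the semidefinite order, and $\|\tau(Y)\|\le\min(\|Y\|,\|Y\|_F/\sqrt d)$.

Put
$$G=X^\top X,\quad S=I+A,\quad Q=S^{-1},\quad m=A\rho,\quad V=(I+AG)^{-1}A .$$
The identity $X^\top\Gamma^{-1}=(I+GA)^{-1}X^\top$ gives
$$\rho=X^\top r-Gm,\quad m=VX^\top r,\quad M=G(I+AG)^{-1},\quad V=A-AMA,\quad \hat b(\theta)=m+\Omega\rho. \tag{S.1}$$

Call $G$ **regular** if $\|G\|\le C_1$, $\tau(G)\succeq I/C_1$, and, in case $T\ge C_1d$, also $G\succeq I/C_1$. The constant $C_1\ge4L^2$ is fixed in Lemma 1.

**The working law.** Let $\bar{\mathbb P}$ be the law under which $w\sim N(0,I_{Kd})$ and the experiment is run with $b=\sigma A^{1/2}w$. The context and policy factors in the joint density do not involve $w$, so they cancel in Bayes' formula. Hence
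$$w\mid\mathcal F_T\sim N\big(A^{1/2}\rho/\sigma,\ I-A^{1/2}MA^{1/2}\big), \tag{S.2}$$
$$y_s\mid\mathcal F_{s-1},z_s,a_s\sim N\big(\mu_{a_s}+x_s^\top m_{s-1},\ \sigma^2(1+x_s^\top V_{s-1}x_s)\big). \tag{S.3}$$
For any parameter value, the product of the densities (S.3) is $(2\pi)^{-T/2}e^{\ell}$.

Set $k_0=3K(K+1)/2+1$. An event is **negligible** if its $\bar{\mathbb P}$-probability is at most $CT^{-k_0}$. By taking $C_0$ large, we may assume that $\delta$ is small, $T$ is large, $d>K$ and $e^{-d}\le T^{-k_0}$.

We use standard concentration inequalities as given in Vershynin (2018).

## S1 Proofs of Main Results

### S1.1 Proof of Proposition 3.1

For $w\in\mathbb R^{Kd}$, put $E=E(w)=\hat b(\theta)-\sigma A^{1/2}w$. Fix an equivariant statistic $g\in\mathbb R^d$, which is needed only for Theorem 3.2. Say that the data are *good for $w$* if the following three statements hold.

**(G1)** $G$ is regular. For all $\theta'\in\Theta_4$ and $\kappa\in[\log T,c_1d]$ with $\ell(\theta')\ge\ell(\theta)-\kappa$, we have $\|\rho'\|\le C\sqrt d$ and
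$$d^{-1/2}\|\hat b(\theta')-\hat b(\theta)\|+\|\Omega'-\Omega\|+|\sigma'-\sigma|\le C\sqrt{\kappa/d}.$$
Here $c_1$ is the constant of Lemma 4.

**(G2)** $\|[E,E]-d\sigma^2\Omega\|+\|[w,E]\|\le Cd\delta$.

**(G3)** If $A\succeq I/L$, then $\max_i|g^\top E_i|\le C\max_i|g^\top w_i|+C\|g\|\sqrt{\log T}$.

**Step 1: random coefficients.** We show that under $\bar{\mathbb P}$, outside a negligible event, $\mathcal B$ implies that the data are good for $w$.

Statement (G1) follows from the lemmas. Lemma 1 gives regularity, Lemma 3 verifies the hypothesis of Lemma 2(c), and Lemma 4 bounds $\Delta(\theta,\theta')$ and $|\sigma-\sigma'|$. Lemma 2(b) and 2(c) then give the remaining bounds.

Put $\zeta=\sigma w-A^{1/2}\rho$ and $\eta=A^{1/2}\zeta$. By (S.1),
$$E=\Omega\rho-\eta,\qquad \sigma w=A^{1/2}\rho+\zeta .$$
Given the data, $(\zeta,\eta)$ is centered Gaussian by (S.2). The covariance of $\zeta$ is at most $\sigma^2I$, and that of $\eta$ is $\sigma^2V$. By Lemma 2(a), the joint covariance has norm at most $C$.

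Write $\approx$ for equality up to a matrix of norm $Cd\delta=C\sqrt{d\log T}$, outside a negligible event. The Hanson–Wright inequality, applied conditionally, gives
$$[\eta,\eta]\approx d\sigma^2(A-AJA),\qquad [\zeta,\eta]\approx d\sigma^2A^{1/2}(I-JA)=d\sigma^2A^{1/2}J\Omega .$$
The matrices $\Omega S^{-1/2}$ and $A^{1/2}S^{-1/2}$ are bounded, so Lemma 3 gives
$$[\Omega\rho,\Omega\rho]\approx d\sigma^2\Omega J\Omega,\qquad [A^{1/2}\rho,\Omega\rho]\approx d\sigma^2A^{1/2}J\Omega .$$
The vectors $\Omega\rho$ and $A^{1/2}\rho$ are determined by the data and have norm at most $C\sqrt d$. Their block inner products with $\zeta$ and $\eta$ are therefore $\approx0$, by the Gaussian tail bound.

Since $\Omega=J^{-1}-A$, we have $\Omega J\Omega+A-AJA=\Omega$. Adding the terms gives $[E,E]\approx d\sigma^2\Omega$ and $[w,E]\approx0$, which is (G2).

If $A\succeq I/L$, write $E=\Omega A^{-1/2}(\sigma w-\zeta)-\eta$. Conditional Gaussian tail bounds for $g^\top\zeta_i$ and $g^\top\eta_i$ give (G3).

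**Step 2: transfer to fixed coefficients.** Let $\mathcal W=\{w:[w,w]=dI\}$. For $w^\circ\in\mathcal W$, run the experiment with the fixed coefficient $b^\circ=\sigma A^{1/2}w^\circ$. Let $p(w^\circ)$ be the probability that $\mathcal B$ occurs and the data are not good for $w^\circ$, with the constants in (G2) and (G3) enlarged.

The orthogonal group acts transitively on $\mathcal W$. By A1 and A3, rotating $w^\circ$ rotates the law of the data. Both $\mathcal B$ and goodness are preserved when $w^\circ$ and the data are rotated together. Hence $p(w^\circ)$ is a constant $p$.

View the Gaussian $w$ as a $d\times K$ matrix. Gram–Schmidt orthogonalization gives $w=w^\circ R$, with $w^\circ\in\mathcal W$ and $R$ upper triangular. By the Bartlett decomposition, the entries of $R$ are independent, with
$$dR_{ii}^2\sim\chi^2_{d-i+1},\qquad \sqrt d\,R_{ik}\sim N(0,1)\quad(1\le i<k\le K).$$
Each of these entries has density at least $c$ within $T^{-3}$ of the corresponding entry of $I$. For the diagonal entries this follows from Stirling's formula. The event $\mathcal N=\{\max_{i,k}|R_{ik}-I_{ik}|\le T^{-3}\}$ therefore has probability at least $cT^{-(k_0-1)}$.

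On $\mathcal N$, the bounds $d\le LT$ and $\|A\|\le L^2T/d$ give
$$\|w-w^\circ\|+\|b-b^\circ\|\le CT^{-5/2}.$$
So data that are good for $w$ are good for $w^\circ$ with the enlarged constants.

By the chain rule, the Kullback–Leibler divergence between the laws of the data under $b$ and $b^\circ$ is
$$\frac1{2\sigma^2}\sum_t\mathbb E\{x_t^\top(b-b^\circ)\}^2\le\frac1{2\sigma^2T}\sum_t\sum_i\mathbb E\{z_t^\top(b_i-b_i^\circ)\}^2=\frac{\|b-b^\circ\|^2}{2\sigma^2}.$$
By Pinsker's inequality, their total variation distance is at most $CT^{-5/2}$. Step 1 now gives
$$CT^{-k_0}\ge\bar{\mathbb P}(\mathcal N)\,(p-CT^{-5/2}),$$
and so $p\le C/T$.

**Step 3: conclusion.** By (3.2) and the polar decomposition, the true coefficient is $b=\sigma A^{1/2}w^\circ$ for some $w^\circ\in\mathcal W$. Hence the data are good for this $w^\circ$ with high probability on $\mathcal B$.

The columns of $w^\circ/\sqrt d$ are orthonormal, and their span contains the columns of $B$. So (G2) gives $\|\Pi_BE\|\le C\sqrt{\log T}$.

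Since $\ell(\hat\theta)\ge\ell(\theta)$, statement (G1) applies with $\theta'=\hat\theta$ and $\kappa=\log T$. It gives
$$\|\sqrt T(\hat B-B)-E\|\le C\sqrt{\log T},\qquad \|\hat\Omega-\Omega\|+|\hat\sigma-\sigma|\le C\delta. \tag{S.4}$$
Together with (G2) and Lemma 2(a), this proves the proposition. ∎

### S1.2 Proofs of Theorem 3.1 and Corollary 3.1

Put $\Pi^\perp=I-\Pi_B$. A rotation $O$ with $OB=B$ preserves the law of the data and every event in $\mathcal I$, and it sends $\mathbf t$ to $O\mathbf t$.

It follows that $h=\Pi^\perp\mathbf t/\|\Pi^\perp\mathbf t\|$ is uniform on the unit sphere of the range of $\Pi^\perp$ and is independent of $\mathcal I$. If the denominator vanishes, we draw $h$ uniformly and independently.

Take an independent $\xi'\sim N(0,I_d)$ and define
$$\xi=\Pi_B\xi'+\|\Pi^\perp\xi'\|\,h,\qquad \lambda=\frac{\|\Pi^\perp\mathbf t\|}{\|\Pi^\perp\xi'\|},\qquad f=\Pi_B\mathbf t-\lambda\Pi_B\xi' .$$
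Then $\xi$ is standard normal and independent of $\mathcal I$, and $\mathbf t=\lambda\xi+f$.

Proposition 3.1 gives $\|\mathbf t\|^2=d\{1+O(\delta)\}$ and $\|\Pi_B\mathbf t\|\le C\sqrt{\log T}$, simultaneously for all $u$. Chi-square tail bounds give the same two estimates for $\xi'$ with probability at least $1-C/T$. The bounds on $\lambda$ and $f$ follow.

For the corollary, $v^\top\xi$ is standard normal and independent of $\mathcal E$, and $|v^\top f|\le\|\Pi_Bv\|\,\|f\|$. It remains to use $1/T\le C\delta$ and the elementary bound
$$\sup_x|\Phi\{(x+a)/l\}-\Phi(x)|\le C(|a|+|l-1|)\qquad\text{for }|l-1|\le1/2 .$$
∎

### S1.3 Proof of Theorem 3.2

**(i)** The hypothesis says that $A\succeq I/L$. The columns of $w^\circ$ and of $B$ then span the same space.

Take $g=F-Eu=\{\sqrt T\tilde B-\hat b(\theta)\}u$. For fixed $\theta$, this is an equivariant statistic. By (G3),
$$\|Eu\|^2=F^\top Eu-g^\top Eu\le\|F\|\,\|Eu\|+C\sqrt d\,\|\Pi_Bg\|+C\|g\|\sqrt{\log T}.$$
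By (G2),
$$\|Eu\|\asymp\sqrt d,\qquad \|\Pi_Bg\|\le\|\Pi_BF\|+C\sqrt{\log T},\qquad \|g\|\le\|F\|+C\sqrt d .$$
Dividing by $\|Eu\|$ gives
$$\|Eu\|\le(1+C\delta)\|F\|+C\|\Pi_BF\|+C\delta\sqrt d .$$
Finally, $\|Eu\|^2=d\hat\sigma^2u^\top\hat\Omega u\,\{1+O(\delta)\}$ by (G2) and (S.4). This proves (i).

**(ii)** Fix a deterministic action sequence that uses each arm at least $T/(4L^2)$ times. Regard $\Omega$ as a function of the $T\times d$ context matrix $Z$.

If $Z$ and $Z'$ both give regular designs, then
$$\|G-G'\|_F\le(\|X\|+\|X'\|)\|X-X'\|_F\le C\|Z-Z'\|_F/\sqrt T .$$
By Lemma 2(b), each entry of $\Omega$ is $C(dT)^{-1/2}$-Lipschitz on the set of such matrices. Extend it to a function $\varphi$ on $\mathbb R^{T\times d}$ with the same Lipschitz constant.

For an independent copy $Z^\circ$, Gaussian concentration gives
$$\mathbb P\{|\varphi(Z)-\varphi(Z^\circ)|>x/\sqrt d\}\le2e^{-cx^2T}.$$
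For a large constant $x$, this bound survives a union over all entries and all of the at most $K^T$ action sequences. It therefore applies to the sequence chosen by the policy. Lemma 1, applied to $Z$ and to $Z^\circ$, then gives $\|\Omega-\Omega^\circ\|\le C/\sqrt d$ with high probability on $\mathcal B$. With (S.4), this is the first claim.

Let $N=\operatorname{diag}(n_i/T)$. Since $Z^\circ$ is independent of the actions, $\|G^\circ-N\|\le C\sqrt{d/T}$ with probability at least $1-Ce^{-d}$. The matrix $G=N$ is regular and gives $M=(N^{-1}+A)^{-1}$, hence $\Omega=N^{-1}$. Lemma 2(b) gives the second claim. ∎

### S1.4 Proof of Theorem 4.1

The policy and the statistic are unchanged by a linear change of coordinates, with $v$ transformed accordingly. We may therefore take $\Sigma=I$ and $\|v\|=1$.

Put $\Psi=\hat\Sigma^{-1}$. With probability at least $1-2e^{-d}$, we have $\|\Psi-I\|\le\eta$, where $\eta=C\sqrt{d/T}$. Here we assume that $d/T$ is small, since otherwise the claim is trivial. In particular, a regular $G$ satisfies $G\succeq I/C_1$.

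The whitened likelihood $\check\ell$ is $\ell$ with $A'\otimes I$ replaced by $A'\otimes\Psi$. This matrix lies between $(1-\eta)A'\otimes I$ and $(1+\eta)A'\otimes I$. Both the quadratic term and the log-determinant are monotone in $\Gamma$, and $X$ has rank at most $Kd$. Hence
$$\check\ell(\mu',\sigma',A')\le\ell(\mu',\sigma',(1+\eta)A')+Cd\eta,\qquad \check\ell(\mu,\sigma,A/(1-\eta))\ge\ell(\theta)-Cd\eta .$$
Let $(\check\mu,\check\sigma,\check A)$ maximize $\check\ell$ over $\Theta_2$. Then $\theta'=(\check\mu,\check\sigma,(1+\eta)\check A)$ lies in $\Theta_4$ and satisfies the hypothesis of (G1) with $\kappa=\log T+Cd\eta$.

We next compare the whitened fit with the fit at $\theta'$. Whitening changes $G$ by at most $C\eta$ in norm, and $\|(I+\check A)^{-1}-Q'\|\le\eta$. Lemma 2(b), with $2C_1$ in place of $C_1$, gives $\|\check\Omega-\Omega'\|\le C\eta$.

Define $\check m$, $\check\rho$ and $\check V$ as before, using $\check\mu$ and with $\check A\otimes\Psi$ in place of $A$. Then
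$$\sqrt T\check B=\check m+(\check\Omega\otimes\Psi)\check\rho .$$
The algebra of (S.6) below gives
$$m'-\check m=\check V\big(I_K\otimes\{(1+\eta)\Psi^{-1}-I\}\big)\rho',\qquad \check\rho-\rho'=G(m'-\check m).$$
Since $\check V\preceq G^{-1}$ and $\|\rho'\|\le C\sqrt d$, we obtain $\|\sqrt T\check B-\hat b(\theta')\|\le C\eta\sqrt d$.

By (G1) and (G2), the equivariant vector
$$\check{\mathbf t}=\frac{\sqrt T(\check B-B)u}{\check\sigma(u^\top\check\Omega u)^{1/2}}$$
thus satisfies $\|\Pi^\perp\check{\mathbf t}\|=\sqrt d\,\{1+O(\sqrt{\kappa/d})\}$. Apply the construction of Section S1.2, and use $\Pi_Bv=0$ and $v^\top\Psi v=1+O(\eta)$. The resulting error is at most $C\sqrt{\kappa/d}\le C\{\delta+(d/T)^{1/4}\}$. ∎

### S1.5 Proof of Theorem 5.1

The notation in this proof is local, and constants may depend on $t_0$. Take $\sigma=1$. All $o_P(1)$ terms are uniform over $T_0\le s\le T$.

For $t>T_0$, write the greedy action as $I\{h_t+u_t^\top z_t\ge0\}$. Here $u_t$ is the unit vector along $\hat\beta_{1,t-1}-\hat\beta_{0,t-1}$. For $t\le T_0$, set $u_t=0$ and $h_t=0$. Define
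$$v_s=\frac\gamma s\sum_{t\le s}u_t,\qquad D_s=\frac1{\sqrt{dT}}\sum_{t\le s}(2a_t-1)z_te_t,\qquad Y_s=\frac1{\sqrt{dT}}\sum_{t\le s}z_te_t,$$
$$H_s=\frac1T\sum_{t\le s}\big\{\min(|h_t|,1)+|u_t^\top Y_{t-1}|\big\}.$$
Note that $\|v_s\|\le\gamma<1$ and $H_{T_0}=0$.

**Step 1: design and noise.** Put $\tilde z_t=(1,z_t^\top)^\top$. The upper sign below refers to arm 1. We claim that, in operator norm,
$$\frac2s\sum_{t\le s}I\{a_t=i\}\tilde z_t\tilde z_t^\top=\begin{pmatrix}1&\pm v_s^\top\\ \pm v_s&I\end{pmatrix}+O(H_s)+o_P(1).$$
Indeed, if $h_t=0$ and $\varepsilon_t=\varepsilon_\infty$, then $2\mathbb E(I\{a_t=i\}\tilde z_t\tilde z_t^\top\mid\mathcal F_{t-1})$ is exactly the displayed matrix with $\gamma u_t$ in place of $v_s$. Moving the threshold changes this expectation by at most $C\min(|h_t|,1)$. Replacing $\varepsilon_\infty$ by $\varepsilon_t$ changes it by $o(1)$. The martingale remainder is $O_P(\sqrt{d/T})$, by Bernstein's maximal inequality and a $1/4$-net of the unit sphere.

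Next, expand the inner products of $D_s$ and $Y_s$ into increments. The martingale parts have variance $O(1/d+1/T)$, and $\mathbb E\,|\,\|z_t\|^2/d-1|\to0$. Doob's inequality gives
$$\|D_s\|^2=\frac sT+o_P(1),\qquad \|Y_s\|^2=\frac sT+o_P(1),$$
$$D_s^\top Y_s=\frac1T\sum_{t\le s}(2a_t-1)+o_P(1)=O(H_s)+o_P(1).$$

For $W=D$ or $W=Y$, summation by parts gives
$$v_s^\top W_s=\frac\gamma s\sum_{t\le s}u_t^\top W_{t-1}+o_P(1). \tag{S.5}$$
The omitted term is $\gamma/s$ times the martingale $\sum_{t\le s}(\sum_{t'\le t}u_{t'})^\top(W_t-W_{t-1})$, whose variance is at most $T^2/d$. In particular, $v_s^\top Y_s=O(H_s)+o_P(1)$.

**Step 2: the threshold stays near zero.** Let $\omega=o_P(1)$ dominate all the remainders above, as well as $(dT)^{-1/2}\max_{i,s}|\sum_{t\le s}I\{a_t=i\}e_t|$.

As long as $H_s+\omega$ is below a small constant, the normal equations give
$$\frac s{\sqrt{dT}}\hat\beta_{i,s}=(I-v_sv_s^\top)^{-1}(Y_s\pm D_s)+O(H_s+\omega),$$
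$$\frac s{\sqrt{dT}}\hat\mu_{i,s}=-\frac{v_s^\top D_s\pm v_s^\top Y_s}{1-\|v_s\|^2}+O(H_s+\omega).$$
The scaled difference of the slopes is $2(I-v_sv_s^\top)^{-1}D_s+O(H_s+\omega)$, and its norm is bounded below. Its inner product with $Y_s$ is $O(H_s+\omega)$. So is the scaled difference of the intercepts.

It follows that
$$|h_{s+1}|+|u_{s+1}^\top Y_s|\le C(H_s+\omega),\qquad H_{s+1}+\omega\le(1+C/T)(H_s+\omega).$$
By induction, $H_s+\omega\le e^C\omega$ for all $s\le T$, with probability tending to one.

**Step 3: the variance is inflated.** By Step 2, $u_{s+1}$ is within $o_P(1)$ of the direction of $(I-v_sv_s^\top)^{-1}D_s$.

For a positive definite matrix with condition number $k$, Kantorovich's inequality says that the cosine of the angle between a vector and its image is at least $2\sqrt k/(1+k)$. Here $k\le1/(1-\gamma^2)$, so
$$u_{s+1}^\top D_s\ge\frac{2\sqrt{1-\gamma^2}}{2-\gamma^2}\sqrt{s/T}-o_P(1).$$
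Inserting this in (S.5) gives $v_T^\top D_T\ge c_*-o_P(1)$. Since $\|D_T\|\to1$ in probability,
$$\|(I-v_Tv_T^\top)^{-1}D_T\|\ge1+\frac{(v_T^\top D_T)^2}{1-\|v_T\|^2}-o_P(1)\ge\frac1{1-c_*^2}-o_P(1).$$
Therefore
$$\|\hat\beta_{1,T}-\hat\beta_{0,T}\|\ge2\sqrt{d/T}\,\{(1-c_*^2)^{-1}-o_P(1)\}.$$
By rotation invariance, the direction of this vector is uniform. Hence $\sqrt d$ times the $j$th coordinate of that direction converges in law to $N(0,1)$.

The fitted sum of squares is $O_P(d)$, so both residual variances tend to 1. By symmetry, $\mathbb Ev_{T,j}^2\le1/d$. Step 1 then shows that the reported standard error of $\hat\beta_{1j}-\hat\beta_{0j}$ is $2T^{-1/2}\{1+o_P(1)\}$. This proves the first claim.

Finally, $\hat\mu_{i,T}\le-\sqrt{d/T}\,\{c_*-o_P(1)\}$, while its reported standard error is $O_P(T^{-1/2})$. This proves the second claim. ∎

## S2 Technical Results

**Lemma 1 (Regularity of the design).** *There is a constant $C_1$ such that the following statements hold with probability at least $1-Ce^{-cT}$, under any fixed parameter and under $\bar{\mathbb P}$.*

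*(a) The matrix $G_s$ is regular for every $s\le T$ and every action sequence that uses each arm at least $T/(4L^2)$ times by round $s$.*

*(b) On $\mathcal B$, there are at least $T/(4L)$ balanced rounds before which each arm has already been used at least $T/(4L^2)$ times.*

*Proof.* (a) The $T\times d$ context matrix has independent isotropic sub-Gaussian rows. Its norm is therefore at most $C\sqrt T$ with probability at least $1-2e^{-T}$. This bounds every $\|G_s\|$.

Put $p=1/(4L^2)$ and $\eta=p/(24L)$. The direction $z/\|z\|$ is independent of $\|z\|$. By Chebyshev's inequality, its first coordinate is at most $2/\sqrt d$ in absolute value with probability at least $3/4$. Hence
$$\mathbb P(\|z\|\le\eta\sqrt d)\le\tfrac43\mathbb P(|z_1|\le2\eta)\le p/4 .$$
By Hoeffding's inequality, at most $pT/2$ contexts have norm at most $\eta\sqrt d$, except with probability $e^{-cT}$. Thus $\tau(G_s)\succeq(\eta^2p/2)I$.

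For each unit vector $v$, the slab $\{|v^\top z|\le\eta\}$ has probability at most $p/4$. These slabs form a class of VC dimension $O(d)$. If $T\ge Cd$, the VC and bounded-differences inequalities show that every slab contains at most $pT/2$ contexts, except with probability $e^{-cT}$. Thus $G_s\succeq(\eta^2p/2)I$.

(b) Sum $I\{a_t=i\}-\mathbb P(a_t=i\mid\mathcal F_{t-1})$ over the first $\lceil T/(2L)\rceil$ balanced rounds up to time $T$. By Azuma's inequality, this sum is at least $-T/(4L^2)$, except with probability $e^{-cT}$. On $\mathcal B$, the conditional probabilities in the sum total at least $T/(2L^2)$, and at least $T/(4L)$ balanced rounds remain. ∎

The next lemma is deterministic. Its constants are uniform over singular $A$ and over $A$ as large as $T/d$.

**Lemma 2 (Matrix bounds).** *Let $G$ be regular and let $\theta,\theta'\in\Theta_4$ be arbitrary. Put $U=Q(I+AG)=Q+(I-Q)G$.*

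*(a) The matrices $V$, $U$, $U^{-1}$ and $S^{1/2}MS^{1/2}$ have norm at most $C$. The eigenvalues of $\Omega$ and of $S^{1/2}JS^{1/2}$ lie in $[c,C]$.*

*(b) We have $\|V-V'\|\le C\|Q-Q'\|$. If $G'$ is also regular, then*
$$\|\Omega(A,G)-\Omega(A',G')\|\le C\big(\|Q-Q'\|+\|G-G'\|_F/\sqrt d\big).$$

*(c) Suppose $cdI\preceq S^{1/2}[\rho,\rho]S^{1/2}\preceq CdI$, and define*
$$\Delta(\theta,\theta')=\sqrt T\|\mu-\mu'\|+\sqrt d\,\|(Q-Q')S^{1/2}\|_F .$$
*Then $\Delta\asymp\sqrt T\|\mu-\mu'\|+\|m-m'\|$, and $\|\rho-\rho'\|+\|\hat b(\theta)-\hat b(\theta')\|\le C\Delta$.*

*Proof.* (a) If $T<C_1d$, then $\|A\|\le C$. Hence $V\preceq A\preceq CI$ and $\Gamma\preceq CI$. It follows that $M\succeq cG$, $J\succeq cI$ and $\Omega\preceq J^{-1}\preceq CI$.

If $T\ge C_1d$, then $V\preceq G^{-1}\preceq C_1I$ and $M=(G^{-1}+A)^{-1}\succeq(C_1I+A)^{-1}$. Applying $\tau$ and inverting gives $\Omega\preceq C_1I$.

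In both cases $M\preceq(I/C_1+A)^{-1}$, by continuity when $G$ is singular. This bounds $S^{1/2}MS^{1/2}$ and gives $\Omega\succeq I/C_1$. The claim about $J$ follows from $J=(A+\Omega)^{-1}$. Finally, $\|U\|\le1+\|G\|$ and $U^{-1}=I-VG+V$.

(b) Since $(I+AG)^{-1}=I-AM$, we have
$$\tau(U^{-1})=(I-AJ)S=\Omega JS,\qquad \tau(GU^{-1})=JS .$$
Therefore
$$\Omega=\tau(U^{-1})\{\tau(GU^{-1})\}^{-1},\qquad V=U^{-1}(I-Q).$$
Every inverse here is bounded, because $(JS)^{-1}=Q(A+\Omega)$. Both claims follow from $U=Q+(I-Q)G$ and the identity $Y^{-1}-Y'^{-1}=Y^{-1}(Y'-Y)Y'^{-1}$.

(c) First suppose $\mu=\mu'$. By (S.1),
$$(I+A'G)(m-m')=A\rho+A'(X^\top r-\rho)-A'X^\top r=(A-A')\rho. \tag{S.6}$$
Multiplying by $Q'$ gives $U'(m-m')=(Q'-Q)S\rho$. By (a) and the hypothesis on $\rho$,
$$\|m-m'\|\asymp\sqrt d\,\|(Q-Q')S^{1/2}\|_F .$$
Changing $\mu$ to $\mu'$ changes $m'$ by at most $\|V'\|\,\|X\|\sqrt T\|\mu-\mu'\|$. This proves the first claim.

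Next, $\rho-\rho'=X^\top(r-r')-G(m-m')$ has norm at most $C\Delta$. Also $\|\rho\|\le C\sqrt d$, and $\|\Omega-\Omega'\|\le C\Delta/\sqrt d$ by (b). The bound for $\hat b=m+\Omega\rho$ follows. ∎

**Lemma 3 (An adaptive chi-square bound).** *Outside a negligible event, every $s\le T$ with $G_s$ regular satisfies*
$$\big\|S^{1/2}\big([\rho_s,\rho_s]-d\sigma^2J_s\big)S^{1/2}\big\|\le Cd\delta .$$
*In particular, the hypothesis of Lemma 2(c) holds at these times.*

*Proof.* Let $\Gamma=\Lambda\Lambda^\top$ be the Cholesky factorization. The entries $\nu_t$ of $\Lambda^{-1}r/\sigma$ are the standardized prediction errors in (S.3). Hence $\nu_t$ is standard normal given $(\mathcal F_{t-1},z_t,a_t)$.

Row $t$ of $\Lambda^{-1}X$, denoted $g_t^\top$, depends only on $x_1,\dots,x_t$. Moreover,
$$\rho_s=\sigma\sum_{t\le s}g_t\nu_t,\qquad M_s=\sum_{t\le s}g_tg_t^\top .$$
Fix a unit vector $u\in\mathbb R^K$ and put
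$$h_t=(u^\top S^{1/2}\otimes I_d)g_t,\qquad p_s=\sum_{t\le s}h_t\nu_t,\qquad H_s=\sum_{t\le s}h_th_t^\top .$$
By polarization over finitely many $u$, it suffices to bound $|\,\|p_s\|^2-\operatorname{tr}H_s|$.

By Lemma 2(a), there is a constant $C_2$ with $\|H_s\|\le C_2$ whenever $G_s$ is regular. Replace $h_t$ by zero from the first time that $\|H_t\|>C_2$. This decision is made before $\nu_t$ is seen. Since $H_s$ is increasing, it changes nothing at regular times.

We use the method of mixtures (de la Peña et al., 2004), with both a real and an imaginary parameter. Let $\omega=\pm\delta$, where $C_2\delta\le1/2$, and integrate over $\chi\sim N(0,I_d)$:
$$\mathbb E_\chi\exp\Big(\sqrt\omega\,\chi^\top p_s-\frac\omega2\chi^\top H_s\chi\Big)=\det(I+\omega H_s)^{-1/2}\exp\Big\{\frac\omega2p_s^\top(I+\omega H_s)^{-1}p_s\Big\}.$$
For fixed $\chi$, the integrand is a martingale with mean one. For $\omega>0$ it is positive. For $\omega<0$ its modulus is at most $e^{\|\chi\|^2/4}$, which is integrable. By Fubini's theorem, the positive right-hand side has mean one in both cases.

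Apply Markov's inequality, a union bound over $s$, and $\log\det(I+\omega H_s)\le\omega\operatorname{tr}H_s$. Outside a negligible event,
$$\omega\,p_s^\top(I+\omega H_s)^{-1}p_s\le\omega\operatorname{tr}H_s+C\log T$$
for both signs and all $s$. Since $(\log T)/\delta=d\delta$, this gives
$$(1-C_2\delta)(\operatorname{tr}H_s-Cd\delta)\le\|p_s\|^2\le(1+C_2\delta)(\operatorname{tr}H_s+Cd\delta).$$
The bound follows because $\operatorname{tr}H_s\le C_2d$. The final assertion follows from Lemma 2(a) and the smallness of $\delta$. ∎

**Lemma 4 (The working likelihood identifies the penalty).** *There is $c_1>0$ such that, outside a negligible event, the following holds on $\mathcal B$. If $\theta'\in\Theta_4$, $\log T\le\kappa\le c_1d$ and $\ell(\theta')\ge\ell(\theta)-\kappa$, then*
$$\Delta(\theta,\theta')\le C\sqrt\kappa,\qquad |\sigma-\sigma'|\le C\sqrt{\kappa/d}.$$

*Proof.* Outside a negligible event, $\|X\|\le C$, $\|w\|\le C\sqrt d$ and $\|e\|\le C\sqrt T$. Hence $\|y\|\le C\sqrt T$. Since $\Gamma\succeq I$, differentiation shows that $\ell$ is $CT$-Lipschitz on $\Theta_4$. The function $\Delta(\theta,\cdot)$ is $C\sqrt T$-Lipschitz. It is therefore enough to treat $\theta'$ in a fixed $1/T$-net of $\Theta_4$, with $\kappa+C$ in place of $\kappa$. The net has at most $T^C$ points.

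We first use the standard Hellinger argument for maximum likelihood. Let $q_s$ and $q_s'$ be the predictive densities (S.3) at $\theta$ and $\theta'$, and put
$$\alpha_s=\bar{\mathbb E}\Big(\int\sqrt{q_sq_s'}\,dy\ \Big|\ \mathcal F_{s-1}\Big).$$
The variable $\exp[\{\ell(\theta')-\ell(\theta)\}/2]/\prod_s\alpha_s$ has mean one. By Markov's inequality and a union bound over the net, outside a negligible event,
$$\sum_s(1-\alpha_s)\le-\sum_s\log\alpha_s\le\tfrac12\{\ell(\theta)-\ell(\theta')\}+C\log T\le C\kappa .$$
By Lemma 1, there is then a balanced round $s$ with $G_{s-1}$ regular and
$$1-\alpha_s\le C\kappa/T. \tag{S.7}$$

We next need a small-ball bound. Suppose $g_0^2+\|g\|^2=1$ and $\eta\le1/4$. If $\|g\|\ge\sqrt\eta$, the density bound in A1 gives $\mathbb P(|g_0+z^\top g|\le\eta)\le2L\sqrt\eta$. Otherwise, Chebyshev's inequality bounds this probability by $4\eta$. Choose $\eta=\eta(L)$ so that both bounds are at most $1/(4L)$.

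Fix the history before round $s$ and an arm $i$. Put
$$g_0=\mu_i-\mu_i',\qquad g=(m_{s-1}-m_{s-1}')_i/\sqrt T .$$
Balance, Markov's inequality and the small-ball bound show that the event
$$\big\{a_s=i,\quad \|z_s\|^2\le4Ld,\quad |g_0+z_s^\top g|\ge\eta(g_0^2+\|g\|^2)^{1/2}\big\}$$
has conditional probability at least $1/(2L)$.

On this event the predictive means differ by $g_0+z_s^\top g$. Both predictive variances lie in $[c,C]$, by Lemma 2(a). By Lemma 2(b), they differ by at least $|\sigma^2-\sigma'^2|-C\|Q-Q'\|$.

For two normal laws with variances in $[c,C]$, the explicit formula for the affinity gives
$$1-\int\sqrt{qq'}\ge c\min\{1,\ (\text{difference of means})^2+(\text{difference of variances})^2\}.$$
Take $c_1$ small enough that (S.7) makes the truncation at 1 irrelevant. Summing over the arms gives
$$T\|\mu-\mu'\|^2+\|m_{s-1}-m'_{s-1}\|^2\le C\kappa,\qquad |\sigma^2-\sigma'^2|\le C\sqrt{\kappa/T}+C\|Q-Q'\| .$$
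Lemmas 3 and 2(c), applied at time $s-1$, turn the first bound into $\Delta(\theta,\theta')\le C\sqrt\kappa$. Since $\|Q-Q'\|\le\Delta/\sqrt d$ and $d\le LT$, the second bound then gives $|\sigma-\sigma'|\le C\sqrt{\kappa/d}$. ∎
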